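# A short proof of the $p$-separation theorem for cyclic quantum causal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-separation theorems determine which conditional independences a causal structure imposes on observed data. For finite-dimensional quantum causal models on graphs that may contain cycles, Ferradini, Gitton and Vilasini identified the relevant criterion as $p$-separation. Their proof uses the quantum $d$-separation theorem, a second family of auxiliary graphs, and a completeness theorem from a companion paper. We give a short proof of the full theorem that needs none of these. We show that $p$-separation is ordinary disconnection in a single pruned subgraph. If the subgraph is disconnected between the two vertex sets of interest, the probability rule factorises. Otherwise, one explicit classical model is conditionally dependent, as is seen by adding up its equations. The argument also yields a linear-time test for $p$-separation.

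## 1 Introduction

A causal model explains observed statistics through mechanisms placed on the vertices of a directed graph. Much of its usefulness comes from what can be predicted from the graph alone. For acyclic graphs, the conditional independences shared by all choices of mechanisms are exactly those given by $d$-separation. This holds for classical mechanisms [VP90, GVP90] and for quantum ones [HLP14].

With feedback, $d$-separated variables can be correlated, even in classical models with unique solutions [Nea00]. The criterion of $\sigma$-separation covers classical models under a stronger solvability assumption [FM17]. Ferradini, Gitton and Vilasini [FGV25a] treated all consistent finite-dimensional models, classical or quantum. They defined probabilities by replacing edges with post-selected teleportation protocols, and introduced a matching criterion, $p$-separation. Their main theorem says that this criterion is sound and complete [FGV25a, theorem 22].

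Their soundness proof applies the theorem of [HLP14], after showing that the probabilities do not depend on the choices made in the teleportation construction. Their completeness proof passes to a second family of auxiliary graphs, invokes the classical completeness theorem of [FGV25b], and translates the resulting model back into the quantum framework. The theorem is restated in [FMV26], and we know of no other proof.

**Contributions.** We prove the theorem at full strength from the definitions, using no external result. There are three steps.

1. Prune the graph as in Darwiche's test for $d$-separation in acyclic graphs [Dar09]. On an arbitrary directed graph, the same test turns out to decide $p$-separation.
2. For soundness, write the probability as a sum with one index per edge. The sum splits over the components of the pruned graph.
3. For completeness, let the vertices toss coins, check that neighbouring coins agree, and pass on a count of failed checks. A conservation law for the counts then post-selects on all checks succeeding.

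The third step is the main simplification. It handles conditioning and causal loops through one identity, regardless of how the paths and cycles of the graph overlap.

### 1.1 Structure of the paper

Section 2 illustrates the argument on an example. Section 3 recalls the framework, and section 4 states the theorem and the three steps. Section 5 compares the argument with earlier ones, and section 6 concludes. The complete proofs are in appendices A and B.

### 1.2 Notation

Hilbert spaces are finite-dimensional, and $\mathcal L(\mathcal H)$ is the space of operators on $\mathcal H$. For a finite set $\mathcal X$, the space $\mathcal H(\mathcal X)$ has computational basis $\{|x\rangle\}_{x\in\mathcal X}$. An empty tensor product of spaces is $\mathbb C$.

Directed graphs $G=(V,E)$ are finite and may have self-loops and opposite edges. The *tail* of an edge $u\to v$ is $u$. We write $\mathrm{In}(v)$, $\mathrm{Out}(v)$ and $\mathrm{Pa}(v)$ for the incoming edges, outgoing edges and parents of $v$. Every vertex counts as its own descendant.

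A *walk* may traverse each edge forwards ($\to$) or backwards ($\leftarrow$), and a *path* is a walk without repeated vertices. A *collider* of a walk is an inner position of the form $\to v\leftarrow$. Connected components ignore edge directions.

## 2 Overview of the proof through an example

Consider the graph with edges

$$v_1\to v_3\leftarrow v_2,\qquad v_3\to v_4,\qquad v_4\rightleftarrows v_5 .$$

We ask whether the outcomes at $v_1$ and $v_2$ must be independent.

**Without the loop.** Suppose that the edge $v_5\to v_4$ is absent. Then $v_5$ is childless, and once we ignore its outcome it only discards its input. We can therefore delete $v_5$, then $v_4$, then $v_3$. This leaves $v_1$ and $v_2$ disconnected, and their distribution is a product.

**With the loop.** Now nothing can be deleted. Let each $v_i$ toss a coin. Put $f_i=0$ if this coin agrees with those of all parents of $v_i$, and $f_i=1$ otherwise. Let the last three vertices also output counters modulo $6$:

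$$a_3=f_3,\qquad a_4=f_4+a_3+a_5,\qquad a_5=f_5+a_4 .$$

Adding the equations cancels the counters and leaves $f_3+f_4+f_5=0$. In every solution all checks therefore succeed, so the coins at $v_1$ and $v_2$ are perfectly correlated.

The cancellation only required each counter to be passed to exactly one child. Such a child exists precisely when the vertex cannot be deleted, which is why these two arguments together cover every graph.

## 3 Causal modelling framework

The definitions in this section are those of [FGV25a].

### 3.1 Causal models and teleportation graphs

**Definition 1 (Causal model).** A causal model on $G$ declares each vertex observed or unobserved, and assigns a Hilbert space $\mathcal H_e$ to each edge. Write $\mathcal H_{E'}=\bigotimes_{e\in E'}\mathcal H_e$.

1. An unobserved vertex $v$ carries a completely positive trace-preserving (CPTP) map $\mathcal E^v:\mathcal L(\mathcal H_{\mathrm{In}(v)})\to\mathcal L(\mathcal H_{\mathrm{Out}(v)})$.
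2. An observed vertex $v$ carries a finite outcome set $\mathcal X_v$ and a POVM $\{E^v_x\}_{x\in\mathcal X_v}$ on $\mathcal H_{\mathrm{In}(v)}$. Each of its outgoing edges carries $\mathcal H(\mathcal X_v)$. On outcome $x$ it acts as

$$\mathcal M^v_x(\rho)=\mathrm{Tr}[E^v_x\rho]\bigotimes_{e\in \mathrm{Out}(v)}|x\rangle\langle x|_e. \tag{1}$$

For observed $v$, we write $X_v$ for the outcome and $\mathcal E^v=\sum_x\mathcal M^v_x$, which is CPTP.

In [FGV25a], an edge leaving an unobserved vertex may also be declared classical. This only restricts the map at that vertex, and does not affect our arguments.

**Definition 2 (Teleportation graph).** Let $S\subseteq E$ be such that $(V,E\setminus S)$ is acyclic. The teleportation graph $G_S$ is obtained by replacing each *split edge* $e=(u,v)\in S$ with

$$u\to T_e\leftarrow R_e\to v, \tag{2}$$

where $T_e$ and $R_e$ are new vertices. We put $V_{\rm post}=\{T_e:e\in S\}$.

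The new vertices are sinks or sources, so $G_S$ is acyclic.

### 3.2 The probability rule

**Definition 3 (Probabilities).** Given a causal model on $G$, choose a teleportation graph $G_S$ and keep the mechanisms at the vertices of $V$. For $e\in S$, call the three systems in (2) $A,B,C$ from left to right, with $\mathcal H_A=\mathcal H_C=\mathcal H_e$. Let $R_e$ prepare a state $\varphi_{BC}$, and let $T_e$ perform a measurement whose success outcome has POVM element $F_{AB}$. These must form a post-selected teleportation protocol: for some $q_e>0$ and all states $\rho$,

$$\mathrm{Tr}_{AB}\big[(F_{AB}\otimes \mathbb 1_C)(\rho_A\otimes\varphi_{BC})\big]=q_e\,\rho_C. \tag{3}$$

Composing the maps along the acyclic graph $G_S$ gives a joint distribution of all outcomes. The model is *consistent* if the event that every $T_e$ succeeds has positive probability. In that case, $\Pr$ is the distribution of the observed vertices of $G$ conditioned on this event.

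We will use this rule in coordinates. Fix an orthonormal basis for each edge of $G$, taking the computational basis when the tail is observed. Let $\alpha_e$ range over the matrix units $|k\rangle\langle l|$ of $\mathcal L(\mathcal H_e)$, and put $\alpha_{E'}=\bigotimes_{e\in E'}\alpha_e$.

Let $x$ be an assignment of outcomes to a set $O$ of observed vertices. Put $\mathcal T^v=\mathcal M^v_{x_v}$ for $v\in O$ and $\mathcal T^v=\mathcal E^v$ for $v\notin O$. The *weight* of $x$ is

$$w(x)=\sum_{(\alpha_e)_{e\in E}}\ \prod_{v\in V}t_v,\qquad t_v=\mathrm{Tr}\big[\alpha_{\mathrm{Out}(v)}^\dagger\,\mathcal T^v(\alpha_{\mathrm{In}(v)})\big]. \tag{4}$$

By (1), an outcome fixes the indices on the outgoing edges of its vertex:

$$\text{for } v\in O,\quad t_v=0\ \text{ unless }\ \alpha_e=|x_v\rangle\langle x_v|\ \text{ for all } e\in\mathrm{Out}(v). \tag{5}$$

**Lemma 4 (Probabilities are normalised weights).** *For any choices in definition 3, the model is consistent if and only if $w$ is not identically zero. In that case, the marginal of $\Pr$ on $O$ is $\Pr(x)=w(x)/\sum_y w(y)$.*

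This is a coordinate form of [FGV25a, proposition 14]. Appendix A proves it directly.

## 4 Soundness and completeness through pruning

Throughout, $V_1,V_2,V_3$ are disjoint subsets of $V$, the first two non-empty, and $W=V_1\cup V_2\cup V_3$.

### 4.1 The $p$-separation theorem

**Definition 5 ($d$- and $p$-separation).** A path is *unblocked* given a vertex set $Z$ if no inner non-collider lies in $Z$ and every collider has a descendant in $Z$. Two vertex sets are *$d$-separated* given $Z$ if no unblocked path joins them.

The sets $V_1$ and $V_2$ are *$p$-separated* given $V_3$, written $(V_1\perp^pV_2|V_3)_G$, if they are $d$-separated given $V_3\cup V_{\rm post}$ in at least one teleportation graph of $G$. Otherwise they are *$p$-connected*.

When $W$ is observed, write $X_i=(X_v)_{v\in V_i}$, with values $x_i$. The conditional independence $X_1\perp\!\!\!\perp X_2|X_3$ means that, for all values,

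$$\Pr(x_1,x_2,x_3)\Pr(x_3)=\Pr(x_1,x_3)\Pr(x_2,x_3). \tag{6}$$

**Theorem 6 ($p$-separation theorem [FGV25a]).** *For every directed graph $G$ and all $V_1,V_2,V_3$ as above:*

- **(Soundness)** *If $(V_1\perp^pV_2|V_3)_G$, then $X_1\perp\!\!\!\perp X_2|X_3$ in every consistent causal model on $G$ in which $W$ is observed.*
- **(Completeness)** *Otherwise, there is a consistent causal model on $G$ in which $W$ is observed and $X_1\perp\!\!\!\perp X_2|X_3$ fails.*

### 4.2 Introducing the pruned graph

**Definition 7 (Pruned graph).** The graph $G^*$ is obtained from $G$ in two steps.

1. As long as some vertex outside $W$ is childless, delete it together with its incoming edges. Let $K$ be the set of vertices that are kept.
2. Delete every edge whose tail lies in $V_3$.

We call $V_1$ and $V_2$ *linked* if a path in $G^*$ joins them.

Two properties follow directly from the construction.

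- **(P1)** A vertex is deleted only after all its children have been deleted. Hence descendants of deleted vertices are deleted, parents of kept vertices are kept, and every directed cycle lies in $K$.
- **(P2)** Every $v\in K\setminus W$ has a child in $K$. We fix one arbitrarily and call it $s(v)$. The edge $v\to s(v)$ belongs to $G^*$.

**Proposition 8 (Pruning test).** *$V_1$ and $V_2$ are $p$-connected given $V_3$ if and only if they are linked.*

### 4.3 Factorisation and the counter model

**Proposition 9 (Unlinked sets are independent).** *If $V_1$ and $V_2$ are not linked, then (6) holds in every consistent causal model on $G$ in which $W$ is observed.*

For the converse we generalise the model of section 2.

**Definition 10 (Counter model).** All vertices are observed, and those outside $K$ have a single possible outcome. Let $N=|V|+1$. Each $v\in K$ reads its incoming edges and does the following.

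1. If $v\notin V_3$, it tosses a fair coin $b_v\in\{0,1\}$.
2. It sets $f_v=0$ if the coins $b_u$ with $u\in(\{v\}\cup\mathrm{Pa}(v))\setminus V_3$ are all equal, and $f_v=1$ otherwise.
3. It computes the counter

$$a_v=f_v+\sum_{u\in K\setminus W:\ s(u)=v}a_u\quad\in\mathbb Z_N. \tag{7}$$

The outcome of $v$ is $a_v$ if $v\in V_3$, and $(a_v,b_v)$ otherwise. A self-loop is read like any other incoming edge. If $\kappa_v(x|y)$ is the probability that $v$ returns $x$ on input $y$, the POVM at $v$ is $E^v_x=\sum_y\kappa_v(x|y)\,|y\rangle\langle y|$.

**Proposition 11 (Linked sets can be dependent).** *The counter model is consistent. If $V_1$ and $V_2$ are linked, it violates (6).*

The three propositions are proven in appendix B. Propositions 8 and 9 give the soundness part of theorem 6, and propositions 8 and 11 give the completeness part.

### 4.4 Consequences

**Deciding $p$-separation.** Definition 5 quantifies over a family of graphs that can be exponentially large. Proposition 8 gives a test in time $O(|V|+|E|)$: prune while maintaining out-degrees, then search $G^*$ from $V_1$.

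**Recovering the acyclic theorem.** If $G$ is acyclic, then $G_\emptyset=G$, and the first half of the proof of proposition 8 also works with $S=\emptyset$. Being linked is then equivalent to $d$-connection in $G$. Thus the argument also proves the $d$-separation theorem for finite-dimensional quantum models.

## 5 Relationships to earlier arguments

**The original proof.** The table shows what replaces each of its ingredients.

| Ingredient in [FGV25a] | Replacement |
|---|---|
| Classification of teleportation protocols and invariance of the probability rule (appendices A and D there) | Summing over one index per protocol (lemma 4) |
| The $d$-separation theorem of [HLP14] | A minimal walk and a sum that splits (propositions 8 and 9) |
| A second graph family and its comparison with the first (appendix C.3 there) | Not needed |
| Classical completeness [FGV25b, theorem 20] | Adding the equations (7) (proposition 11) |
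| Translation of functional models (appendices C.2 and C.4 there) | Equation (5) |

Avoiding the second graph family has a further benefit. That family splits vertices rather than edges, so a single new vertex $R_z$ feeds all children of a split vertex $z$. As defined in [FGV25a, appendix C.3], the two resulting criteria do not always agree.

To see this, take the edges $z\to z$, $z\to v_1$ and $z\to v_2$, with $V_1=\{v_1\}$, $V_2=\{v_2\}$ and $V_3=\{z\}$. Then $G^*$ has no edges, so $p$-separation holds and every consistent model satisfies (6). In the second family, however, $z$ must be split, and the path $v_1\leftarrow R_z\to v_2$ is unblocked. Read literally, the vertex-splitting criterion is therefore not complete. Theorem 6 concerns edge splitting, and the proof given here is unaffected.

**Pruning and factorisation.** For acyclic graphs, definition 7 is Darwiche's test [Dar09, theorem 4.1]. It is closely related to the moralisation criterion [LDLL90] and to categorical $d$-separation [FK23]. The rerouting of colliders in proposition 8 is the standard device for comparing such criteria with $d$-separation.

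Proving soundness by discarding irrelevant vertices and then factorising is also known in the acyclic case [LDLL90, HLP14, DEEF26]. The correspondence between cyclic causal models and tensor networks, of which (4) is an instance, is developed in [FMV26]. Our addition is that the unmodified pruning test characterises $p$-separation.

**Completeness.** The usual acyclic constructions build a model along a chosen unblocked path, together with directed paths from its colliders to the conditioning set (see [GVP90, Mee95]). The counter model does not depend on a choice of connecting path.

The view of loop consistency as post-selection comes from post-selected closed timelike curves [LMG+11] and underlies [FGV25a]. In particular, section 5.2 of that paper gives two equations modulo 2 on a loop that force two inputs to agree. Our counters extend this cancellation to arbitrary graphs, with a modulus large enough that failed checks cannot cancel one another.

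## 6 Discussion and outlook

The proof rests on one alternative. A vertex outside $W$ either can be discarded, by trace preservation, or has a child to which it can report a failed check. We mention two questions that the argument does not address.

- **Small alphabets.** The counter model uses up to $2(|V|+1)$ outcomes per vertex. Theorem 6 places no bound on this number, but one may ask for an equally short construction with binary variables.
- **Restricted mechanisms.** The counter model generally has no solution for some values of the coins. It therefore does not decide completeness within uniquely solvable models, or within models arising from valid process matrices.

## A Proofs of section 3

**Proof of lemma 4.** Matrix units are orthonormal for the Hilbert–Schmidt inner product, so the numbers $t_v$ are the matrix entries of $\mathcal T^v$. Composing linear maps along $G_S$ amounts to multiplying their matrix entries and summing over one index per edge. By linearity, marginalising the outcome of an observed vertex $v\notin O$ replaces its map with $\mathcal E^v$.

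Consider a split edge $e$. States span $\mathcal L(\mathcal H_A)$, so (3) holds for all operators $\rho$, including matrix units. Hence the entries of $R_e$ and of a successful $T_e$, multiplied and summed over the index on $B$, give $q_e\,\delta_{\alpha_A,\alpha_C}$. This merges the indices on $A$ and $C$ into the single index $\alpha_e$.

The probability of observing $x$ together with success at every $T_e$ is therefore $w(x)\prod_{e\in S}q_e$. The product is positive and independent of $x$, which gives both claims. ∎

## B Proofs of section 4

### B.1 Proof of proposition 8

Fix a teleportation graph $G_S$. Substituting (2) for each split edge lifts a path of $G$ to a path of $G_S$. Every path of $G_S$ with both ends in $V$ arises in this way, since each new vertex has only two incident edges.

Given $V_3\cup V_{\rm post}$, the new vertices never block: $T_e$ is a conditioned collider and $R_e$ is an unconditioned non-collider. A vertex of $V$ is a collider on the lift exactly when it is one on the original path. Thus a path $\pi$ of $G$ from $V_1$ to $V_2$ has an unblocked lift if and only if

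- **(i)** no edge of $\pi$ has its tail in $V_3$, and
- **(ii)** every collider of $\pi$ has, in $G_S$, a descendant in $V_3\cup V_{\rm post}$.

**($p$-connected $\Rightarrow$ linked.)** Let $S$ consist of all edges with both ends in $K$. By (P1), removing $S$ leaves no directed cycle. By assumption, some path $\pi$ from $V_1$ to $V_2$ satisfies (i) and (ii) for this $S$.

Suppose that $\pi$ contains deleted vertices, and let $v$ be the one deleted first. It is not an endpoint, and by (P1) none of its children lies on $\pi$. So $v$ is a collider. Its descendants in $G$ are all deleted, so none lies in $V_3$ or is the tail of a split edge. This contradicts (ii). Hence $\pi$ stays in $K$, and by (i) it is a path of $G^*$.

**(Linked $\Rightarrow$ $p$-connected.)** Among the walks from $V_1$ to $V_2$ in $G^*$ with the fewest colliders, let $\pi$ be a shortest one.

Cutting out a closed subwalk never increases the number of colliders. Indeed, if the cut leaves $\to\,\leftarrow$ at the seam, then the original walk changed from forwards to backwards somewhere between these two edges. Hence $\pi$ is a path. It satisfies (i) because it lies in $G^*$.

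Let $c$ be a collider of $\pi$. Using (P2), follow the directed walk

$$\gamma:\quad c\to s(c)\to s(s(c))\to\cdots$$

in $G^*$, stopping at its first vertex in $W$, which may be $c$ itself. If $\gamma$ stops in $V_1$, replace the part of $\pi$ before $c$ with the reverse of $\gamma$. If it stops in $V_2$, replace the part after $c$ with $\gamma$. Either replacement removes the collider at $c$ and creates none, contrary to the choice of $\pi$. So $\gamma$ stops in $V_3$ or never stops.

Now take any teleportation graph $G_S$. If $\gamma$ uses a split edge, let $e$ be the first one. Then $T_e$ is a descendant of $c$ in $G_S$. If $\gamma$ uses no split edge, it is a directed walk in the acyclic graph $G_S$, so it is finite and ends in $V_3$. In both cases (ii) holds at $c$. Thus $\pi$ has an unblocked lift in every teleportation graph. ∎

### B.2 Proof of proposition 9

Take $O=W$ in (4). We follow the two steps of definition 7.

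Let $v\notin W$ be childless. Its map $\mathcal E^v$ is trace-preserving with output space $\mathbb C$, so it is the trace, and $t_v=\prod_{e\in\mathrm{In}(v)}\mathrm{Tr}[\alpha_e]$. For each incoming edge $e=(u,v)$ we have $\sum_{\alpha_e}\mathrm{Tr}[\alpha_e]\,\alpha_e^\dagger=\mathbb 1_e$. Summing over $\alpha_e$ therefore replaces $\mathcal T^u$ with $\mathrm{Tr}_e\circ\mathcal T^u$.

A partial trace preserves both the CPTP property and the form (1). So $w$ is also the weight of a causal model on the graph with $v$ deleted. Repeating this, we may assume that $V=K$.

By (5), the indices on edges leaving $V_3$ are fixed by $x_3$. Only the indices on edges of $G^*$ remain to be summed. Let $U$ be the union of the components of $G^*$ that meet $V_1$. By assumption, $U\cap V_2=\emptyset$. The products $\prod_{v\in U}t_v$ and $\prod_{v\notin U}t_v$ share no remaining index. The first does not involve $x_2$, and the second does not involve $x_1$. Hence

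$$w(x_1,x_2,x_3)=g(x_1,x_3)\,h(x_2,x_3)$$

for some complex-valued functions $g$ and $h$. By lemma 4, we may rescale $g$ so that this product equals $\Pr(x_1,x_2,x_3)$. Both sides of (6) then equal

$$g(x_1,x_3)\,h(x_2,x_3)\sum_{y_1}g(y_1,x_3)\sum_{y_2}h(y_2,x_3).\qquad ∎$$

### B.3 Proof of proposition 11

Take $O=V$ in (4). By (5), every index is fixed, so

$$w(x)=\prod_{v\in V}\kappa_v(x_v|x_{\mathrm{Pa}(v)}).$$

This equals $2^{-|K\setminus V_3|}$ if the coins and counters in $x$ solve the equations (7), and $0$ otherwise. Two solutions are obtained by setting all counters to $0$ and setting the coins either all to $0$ or all to $1$. By lemma 4, the model is consistent and $\Pr$ is uniform on the solutions.

Add the equations (7) over $v\in K$. Each counter $a_u$ with $u\in K\setminus W$ occurs once on each side and cancels. Every solution therefore satisfies

$$\sum_{v\in W}a_v\equiv\sum_{v\in K}f_v\pmod N. \tag{8}$$

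The right-hand sum is an integer between $0$ and $N-1$. So *if the counters on $W$ vanish, then $f_v=0$ for every $v\in K$.*

Suppose that all $f_v$ vanish, and take a path in $G^*$ from $V_1$ to $V_2$. Along an edge $u\to v$ with both ends outside $V_3$, the condition $f_v=0$ gives $b_u=b_v$. A vertex $z\in V_3$ can occur on the path only as $u\to z\leftarrow u'$ with $u,u'\notin V_3$, and $f_z=0$ gives $b_u=b_{u'}$. The coins at the two ends of the path thus agree.

Finally, choose the values $x_1,x_2,x_3$ in which all counters are $0$, all coins on $V_1$ are $0$, and all coins on $V_2$ are $1$. We have just shown that $\Pr(x_1,x_2,x_3)=0$. The two constant solutions give $\Pr(x_1,x_3)>0$ and $\Pr(x_2,x_3)>0$. Hence (6) fails. ∎
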